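\documentclass[11pt]{article}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{cite,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\renewcommand{\thesection}{\Roman{section}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\F}{\mathbb F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\Ent}{\mathbf H}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\RS}{RS}
\DeclareMathOperator{\Con}{Con}
\title{Reed--Solomon Repair Near the Cut-Set Bound:\\
A Forbidden Interval and the Cost of Precision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

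\begin{abstract}
We ask which repair bandwidths just above the cut-set bound occur for
Reed--Solomon codes over $\F_{q^\ell}$. Consider length $n$, dimension
$k\ge3$ and $d>k$ helpers, and put $s=d-k+1$. Let $\Gamma$ be the
largest amount by which the optimal $\F_q$-linear bandwidth exceeds
$d\ell/s$, over all failed coordinates and helper sets. For $d\ge17$,
every code satisfies
\[
 \Gamma=0\qquad\text{or}\qquad
 \Gamma\ge\min\Bigl\{2^{-11}(d+1)s^{d-9},\ \frac{\ell}{40(d+1)^2s^5}\Bigr\}.
\]
Thus, for large $\ell$, a code within an exponentially large additive
distance of the bound attains it exactly. Conversely, if
$n\le\min\{q,s^d\}$, points on an algebraic curve give
$\Gamma\le10ds^{d+1}$ at every extension degree. Under both sets of
assumptions, and for $0<\varepsilon\le1/(40(d+1)^3s^4)$, the least
degree allowing $1+\varepsilon$ times the cut-set bandwidth is, up to a
factor $s^{O(1)}$, the smaller of $s^d/\varepsilon$ and the least degree
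allowing equality. Smaller base fields cost a factor $O(\log n)$ in the
upper bounds. Finally, over a prime base field $\F_p$, nonlinear repair
reduces the excess by a factor of at most $O(p^3ks)$, so the gap
persists with that loss.
\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Repair of Reed--Solomon Codes Near the Cut-Set Bound}

Let $K=\F_q$ and $F=\F_{q^\ell}$, and suppose that the symbols of a
Reed--Solomon (RS) code of dimension $k$ over $F$ are kept on $n$
different nodes. To restore a lost symbol from $d$ other nodes, one has
to transfer at least
\begin{equation}\label{eq:cutset}
 \frac{d\ell}{s},\qquad s=d-k+1,
\end{equation}
symbols of $K$. This is the cut-set bound of Dimakis et
al.~\cite{DGW}. We call the difference between the optimal bandwidth
and \eqref{eq:cutset} the \emph{excess}. The excess of a code is the
maximum over all failed nodes and all helper sets of size $d$.
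Repair is $K$-linear unless we say otherwise.

\subsection{Previous Results and the Gap Problem}

Guruswami and Wootters~\cite{GW} described linear repair schemes by
spaces of dual codewords. Tamo, Ye, and Barg~\cite{TYB} found RS codes
of excess zero and showed that their extension degree must be
super-exponential in $k$. Their construction was improved
in~\cite{QFFX}. Li~\cite{Li} and Fang, Qiu, Xia, and Fu~\cite{FQXF}
then determined the least such degree $L_q(n,k,d)$ in wide ranges.
Let $Q_s(n)$ be the least product of $n$ pairwise coprime integers
that are all at least $s$. Li proves $L_q(n,k,d)=sQ_s(n)$ for
$n\le2d-2$, and for $n$ up to $(1-o(1))d^2$ as $d\to\infty$. Both
papers study the subfields generated by cross ratios of evaluation
points.

Much smaller degrees suffice if some excess is allowed. For $d=n-1$,
Ye and Barg~\cite{YB} obtain excess at most $2\ell/s$ with $\ell=s^n$.
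Other tradeoffs appear in~\cite{LWJ,GJ,CV}, and for array codes
in~\cite{RTGE}. These works control the bandwidth up to a factor that
is either fixed or tends to one as the length grows.

The cross-ratio obstruction uses exact equality. When $d=n-1$, Li
bounds the number of coordinates of excess zero in terms of the
factorization of $\ell$ \cite[Thm.~11]{Li}. For the other coordinates,
the conclusion drawn is that the excess is at least one symbol when
$s\mid\ell$, by integrality \cite[Rem.~14]{Li}. This suggests the
question studied here.

\begin{quote}
\emph{Can an RS code miss the cut-set bound by only a few symbols?
How much excess must be allowed before the arithmetic obstruction
disappears?}
\end{quote}

We show that for large $\ell$ and $d\ge17$ no code has excess strictly
between $0$ and $ds^{d-O(1)}$. In the other direction, excess
$ds^{d+O(1)}$ is possible at every extension degree when
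$n\le\min\{q,s^d\}$.

\subsection{Related Work and Sources of the Methods}

The closest work on additive excess is that of Con and Tamo~\cite{CT},
on nonlinear repair over large prime symbol fields. They achieve
bounded excess for $k=2$, and for larger $k$ with restricted helper
sets. They also prove that symmetric schemes need $\Omega((\log k)/s)$
additional bits per helper. Sun~\cite{Sun} treats one coordinate of a
$[4,2]$ code, and uses the Pl\"unnecke--Ruzsa inequality to separate
its bandwidth from the cut-set bound when the cross ratio lies in the
prime field.

Our lower bound is a stable form of the cross-ratio argument of
\cite[Lemma~10]{Li} and \cite[Props.~1 and~2]{FQXF}, which develops the
invariant-subspace argument of~\cite{TYB}. It uses the linear Kneser
theorem of Hou, Leung, and Xiang~\cite{HLX}. It also uses a variant of
Lecouvey's linear Pl\"unnecke inequality~\cite{Lec}, which we prove by
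the method of Petridis~\cite{Pet}. Deducing linear independence of many
products from the repair of many nodes is an idea of Goparaju, Tamo,
and Calderbank~\cite{GTC}.

Our construction gives each evaluation point its own field extension,
as in~\cite{TYB}, but over a function field. Almost invariant repair
spaces go back to asymptotic interference alignment~\cite{CJMRS}.
Viewing $F$ as a residue field of a curve is familiar from the
multiplication algorithm of Chudnovsky and Chudnovsky~\cite{CC}.
The nonlinear result rests on the theorem of Gowers, Green, Manners,
and Tao~\cite{GGMT}.

\subsection{Our Results}

Throughout, $3\le k<d<n$ and $s=d-k+1$. Write $\Gamma(A)$ for the
excess of the code with evaluation set $A\subseteq F$. Let $r=r_q(n)$ be
the least integer such that $K[t]$ has $n$ monic irreducible
polynomials of degree at most $r$. Then $r=1$ for $q\ge n$, and
$r\le\lceil2\log_qn\rceil$ always. Put
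\begin{equation}\label{eq:G0}
 \Gamma_0=\min\Bigl\{2^{-11}(d+1)s^{d-9},\
 \frac{\ell}{40(d+1)^2s^5}\Bigr\}.
\end{equation}
Table~\ref{tab:compare} places the two main bounds beside earlier
results. We have not optimized the numerical constants.

\begin{table}[ht]
\centering\small
\caption{Excess of RS codes under $K$-linear repair.}
\label{tab:compare}
\begin{tabular}{lll}
\toprule
Result & Assumptions & Conclusion\\
\midrule
\cite{YB} & $d=n-1$, $\ell=s^n$ & some $A$ has $\Gamma(A)\le2\ell/s$\\
\cite{Li,FQXF} & $\ell=sQ_s(n)$ & some $A$ has $\Gamma(A)=0$\\
\cite{Li,FQXF} & $\ell<sQ_s(d+1)$ & every $A$ has $\Gamma(A)>0$\\
Theorem~\ref{thm:construction} & $n\le s^d$, $n\le q^\ell$ &
 some $A$ has $\Gamma(A)\le10rds^{d+1}$\\
Corollary~\ref{cor:gap} & $d\ge17$ &
 no $A$ has $0<\Gamma(A)<\Gamma_0$\\
\bottomrule
\end{tabular}
\end{table}

\begin{enumerate}
\item \emph{A forbidden interval.}
For $d\ge17$ and all $q,\ell,A$,
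\[
 \Gamma(A)<\Gamma_0\quad\Longrightarrow\quad\Gamma(A)=0.
\]
Hence every necessary condition that~\cite{Li,FQXF} prove for codes of
excess zero also holds for codes of excess below $\Gamma_0$.

\item \emph{Sharpness.}
If $n\le s^d$, every extension of $K$ with at least $n$ elements
contains an evaluation set with $\Gamma(A)\le10rds^{d+1}$. For
$d\ge17$, $n\le\min\{q,s^d\}$ and a prime power
$\ell\ge(d+1)^3s^{d-4}$, the least possible excess is therefore
$ds^{d+O(1)}$. The implied constant is absolute.

\item \emph{The cost of precision.}
Let $L_q(n,k,d;\varepsilon)$ be the least degree at which some code has
all repair bandwidths at most $(1+\varepsilon)d\ell/s$. If $d\ge17$,
$n\le s^d$ and $0<\varepsilon\le1/(40(d+1)^3s^4)$, then
\begin{equation}\label{eq:tradeoff}
 \min\Bigl\{L_q(n,k,d),\frac{s^{d-8}}{2^{11}\varepsilon}\Bigr\}
 \le L_q(n,k,d;\varepsilon)\le
 \min\Bigl\{L_q(n,k,d),
 \Bigl\lceil\frac{10rs^{d+2}}{\varepsilon}\Bigr\rceil\Bigr\}.
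\end{equation}
Up to a factor $rs^{O(1)}$, the required degree grows linearly in
$1/\varepsilon$ until it reaches the exact minimum.

\item \emph{A stable coordinate count.}
If $d=n-1$ and $1\le\Delta\le\ell/(40n^2s^5)$, at most
$\max\{\omega(\ell),17+\log_s\Delta\}$ coordinates have excess at most
$\Delta$. Here $\omega(\ell)$ is the number of distinct primes
dividing $\ell$.

\item \emph{Stable linearization.}
If $q=p$ is prime, any deterministic repair scheme with excess $\gamma$
can be replaced by a linear one with excess $O(p^3ks\gamma)$.
For $\gamma=0$ this follows from \cite[Thm.~27]{Li}.
\end{enumerate}

The two scales $Q_s(n)$ and $s^d$ have a common source. To be repaired
at the cut-set bound, a point must have degree at least $s$ over the
field of its helpers. A finite field has only one extension of each
degree, which leads to the coprimality in $Q_s(n)$. The field $K(t)$
has infinitely many independent extensions of degree $s$. The price of
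using them is the number of poles of a coordinate function, which is
about $s^d$. The lower bound shows that this price can be avoided only
by a code of excess zero.

\subsection{Organization of the Paper}

Section~\ref{sec:prelim} fixes notation and states the algebraic
results that we quote. Section~\ref{sec:construction} contains the
construction. Section~\ref{sec:almost} studies repair spaces of small
excess, and Section~\ref{sec:gap} proves the gap theorem.
Section~\ref{sec:consequences} combines the two sides.
Section~\ref{sec:nonlinear} treats nonlinear repair, and
Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

We recall the repair model, introduce a measure of approximate
invariance, and record two counting estimates for function fields.

\subsection{Reed--Solomon Codes and Repair}

Subspaces and dimensions are over $K$ unless another field is named.
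Our assumptions give $s\ge2$ and $d\ge s+2$. For $A\subseteq F$ with
$|A|=n$, the code $\RS_k(A)$ consists of the words $(f(a))_{a\in A}$
with $f\in F[X]_{<k}$. An \emph{instance} $(c,H)$ consists of $c\in A$
and a $d$-subset $H$ of $A\setminus\{c\}$. In a repair scheme, each
$x\in H$ sends $\mu_x(f(x))$ for a fixed map $\mu_x$, and these messages
must determine $f(c)$ for every $f$. The bandwidth is
$\sum_{x\in H}\log_q|\mu_x(F)|$. Let $\beta_A(c;H)$ be its minimum over
$K$-linear schemes, and put
\[
 \gamma_A(c;H)=\beta_A(c;H)-d\ell/s\ge0,\qquad
 \Gamma(A)=\max_{(c,H)}\gamma_A(c;H).
\]

For a subspace $\cP\subseteq F[X]$, let $\cP(x)=\{g(x):g\in\cP\}$.
A \emph{repair space} for $c$ is a subspace $\cP\subseteq F[X]_{<s}$
such that $g\mapsto g(c)$ is a bijection $\cP\to F$.

\begin{proposition}[{\cite{GW}; see \cite[Prop.~1]{Li}}]\label{prop:dual}
The bandwidth $\beta_A(c;H)$ is the minimum of
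$\sum_{x\in H}\dim\cP(x)$ over all repair spaces $\cP$ for $c$.
\end{proposition}

We also use the following consequence of
\cite[Thm.~11 and Prop.~13]{Li}.

\begin{proposition}[\cite{Li}]\label{prop:count}
Let $B\subseteq A$ with $|B|=d+1$. At most $\max\{1,\omega(\ell)\}$
points $c\in B$ satisfy $\gamma_A(c;B\setminus\{c\})=0$.
\end{proposition}

For distinct $u,v,w\in F$, the cross-ratio map
\begin{equation}\label{eq:phi}
 \phi_{u,v,w}(X)=\frac{(w-v)(X-u)}{(w-u)(X-v)}
\end{equation}
sends $u,v,w$ to $0,\infty,1$.

\subsection{Products of Subspaces}

For subspaces $U,V\subseteq F$, let $VU$ be the span of all products
of an element of $V$ and an element of $U$. Let $V^\tau$ be the
$\tau$-fold product of $V$. We write $U[X]_{<s}$ for the polynomials of
degree below $s$ with coefficients in $U$. Define
\[
 \delta(U,U')=\dim(U+U')-\dim U'=\dim U-\dim(U\cap U'),\qquad
 \partial_U(\lambda)=\delta(\lambda U,U).
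\]
The function $\delta$ is unchanged when both arguments are multiplied
by the same nonzero scalar, and
$\delta(U,U'')\le\delta(U,U')+\delta(U',U'')$. The \emph{defect}
$\partial_U(\lambda)$ is the rank of the map $U\to F/U$ given by
multiplication by $\lambda$. Consequently,
\begin{equation}\label{eq:subadd}
 \partial_U(\lambda+\lambda')\le\partial_U(\lambda)+\partial_U(\lambda'),
 \qquad
 \partial_U(\lambda\lambda')\le\partial_U(\lambda)+\partial_U(\lambda'),
\end{equation}
and $\partial_U(\lambda^{-1})=\partial_U(\lambda)$ for $\lambda\ne0$.
If $V$ is spanned by $\lambda_1,\ldots,\lambda_j$, then
$\delta(VU,U)\le\sum_i\partial_U(\lambda_i)$.

The \emph{stabilizer} $\{\lambda\in F:\lambda U\subseteq U\}$ of a
subspace $U$ is a field between $K$ and $F$.

\begin{theorem}[Hou--Leung--Xiang \cite{HLX}]\label{thm:kneser}
If $U,V\subseteq F$ are nonzero subspaces and $E$ is the stabilizer of
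$VU$, then $\dim VU\ge\dim V+\dim U-\dim E$.
\end{theorem}

\subsection{Function Fields}

We follow~\cite{Sti} for function fields. The Riemann--Roch space of a
divisor $D$ is $\cL(D)$, and the pole divisor of $x$ is $(x)_\infty$.
An \emph{$F$-point} of a function field with full constant field $K$ is
an $F$-rational point of its smooth projective curve. A place of degree
$\ell$ corresponds to $\ell$ such points.

\begin{lemma}\label{lem:ff}
Let a function field have full constant field $K$, genus $g$ and class
number $h$.
\begin{enumerate}
\item[(a)] For $0\le j\le g-2$, there are at most $3hq^{-(g-1-j)/2}$
effective divisors of degree $j$.
\item[(b)] If $\ell\ge8g$, each divisor class contains at most
$3q^\ell/(h\ell)$ places of degree $\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $g\ge2$, the numbers $a_j$ of effective divisors of degree $j$
satisfy
\[
 2\sum_{j=0}^{g-2}q^{(g-1-j)/2}a_j+a_{g-1}\le\frac{h}{(\sqrt q-1)^2};
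\]
see \cite{NX} and \cite[Eq.~(6)]{BRR}. Since $2(\sqrt2-1)^2>1/3$, this
gives (a).

Fix a divisor of degree one. The quotient of the divisor class group
by its multiples has order $h$. By Weil's theorem, the $L$-function of
a nontrivial character of this quotient is a polynomial of degree
$2g-2$ whose inverse roots have modulus $\sqrt q$
\cite[Ch.~9]{Ros}. Orthogonality of characters and the Hasse--Weil
bound then show that the number $N$ of places of degree $\ell$ in a
class satisfies
\[
 \ell N\le\frac{q^\ell+1}{h}+2gq^{\ell/2}.
\]
We have $h\le(1+\sqrt q)^{2g}\le q^{3g}$ and $2g\le q^g$. Thus
$2gq^{\ell/2}\le q^\ell/h$ for $\ell\ge8g$, which gives (b).
\end{proof}

\section{Codes of Bounded Excess at Every Extension Degree}
\label{sec:construction}

In this section the evaluation points are the coordinates of a single
point on a curve. Riemann--Roch spaces provide the repair spaces, and a
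counting argument chooses a point that serves all instances.

\begin{theorem}\label{thm:construction}
Suppose $n\le s^d$ and $n\le q^\ell$, and let $r=r_q(n)$. There is an
$n$-element set $A\subseteq F$ with $\Gamma(A)\le10rds^{d+1}$.
\end{theorem}

\subsection{The Curve}

At least $q^j/j$ monic irreducible polynomials have degree dividing
$j$. Since $n\ge5$, this gives $r\le\lceil2\log_qn\rceil\le n$. Choose
distinct monic irreducible $f_1,\ldots,f_n\in K[t]$ of degree at most
$r$. Let $x_i$ be a root of
\[
 \Psi_i(X)=\begin{cases}
 X^s-f_i(t),&\gcd(s,q)=1,\\
 X^s-f_i(t)(X+1),&\gcd(s,q)>1.
 \end{cases}
\]
For $I\subseteq[n]=\{1,\ldots,n\}$, put $\cE_I=K(t,x_i:i\in I)$.

\begin{lemma}\label{lem:curve}
The field $\cE_I$ has full constant field $K$, is separable of degree
$s^{|I|}$ over $K(t)$, and has genus $g_I\le|I|rs^{|I|}$. For $i\in I$,
the pole divisor of $x_i$ in $\cE_I$ is supported on the poles of $t$
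and has degree at most $rs^{|I|-1}$.
\end{lemma}

\begin{proof}
At a finite place of $\overline K(t)$ where $f_i$ does not vanish, the
reduction of $\Psi_i$ is separable. That place is therefore unramified
in $\overline K(t,x_i)$. The zeros of $f_1\cdots f_n$ are simple, so a
zero of $f_i$ is unramified in $\overline K(t,x_j:j\ne i)$. Over this
field $\Psi_i$ is an Eisenstein polynomial. This proves the statements
on the degree, separability and constants.

The element $x_i$ is integral over $K[t]$, and $f_i(t)\in K(x_i)$.
Hence $[\cE_I:K(x_i)]\le rs^{|I|-1}$, which proves the last statement.
For $i\notin I$, apply Castelnuovo's inequality
\cite[Thm.~3.11.3]{Sti} to the subfields $\cE_I$ and $K(x_i)$ of
$\cE_{I\cup\{i\}}$. It gives
$g_{I\cup\{i\}}\le sg_I+(s-1)(rs^{|I|}-1)$, and the genus bound follows
by induction.
\end{proof}

\subsection{Choosing a Point}

\begin{proof}[Proof of Theorem~\ref{thm:construction}]
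Put $\Lambda=s^{d+1}\ge32$. If $\ell\le9r\Lambda$, any $A$ will do,
since downloading $k$ whole symbols costs at most $9rd\Lambda$. Assume
$\ell>9r\Lambda$. From $sn\le\Lambda$ we get
\[
 s^n\le2^\Lambda,\qquad n^2r\le4^n\le2^\Lambda,\qquad
 g_I\le2^{2\Lambda}\quad(I\subseteq[n]).
\]
The number of instances is also at most $4^n\le2^\Lambda$.

Call an $F$-point $P$ of $\cE_{[n]}$ \emph{admissible} if $t(P)$ is
finite, $K(t(P))=F$, and the values $x_i(P)$ are distinct. At most
$2q^{\ell/2}+1$ values of $t$ are excluded, each with at most $s^n$
points above it. Each $x_i-x_j$ with $i\ne j$ has at most $2rs^{n-1}$
zeros. By the Hasse--Weil bound, the number of admissible points is at
least
\begin{equation}\label{eq:admissible}
 q^\ell-6\cdot2^{2\Lambda}q^{\ell/2}\ge q^\ell/2.
\end{equation}

Fix $i\in[n]$ and a $d$-subset $J$ of $[n]\setminus\{i\}$. Let $g$ and
$g'$ be the genera of $\cE_J$ and $\cE'=\cE_{J\cup\{i\}}$. Put
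\[
 M=(s-1)rs^d+8\Lambda<\ell.
\]
In $\cE_J$, let $D$ be the largest integer multiple of $(t)_\infty$
for which $U=\cL(D)$ satisfies $s\dim U\le\ell-M$. Since
$\deg(t)_\infty=s^d$,
\begin{equation}\label{eq:dimU}
 \ell-M-\Lambda<s\dim U\le\ell-M.
\end{equation}
In $\cE'$ we have
\[
 W:=\bigoplus_{a=0}^{s-1}x_i^aU\subseteq\cL(D'),\qquad
 D'=\Con(D)+(s-1)(x_i)_\infty,
\]
where $\Con$ denotes the conorm. Riemann's inequality gives
$\deg D\le\dim U+g-1$, and the Hurwitz formula gives $s(g-1)\le g'-1$.
Therefore
\begin{equation}\label{eq:degD}
 \deg D'\le s\deg D+(s-1)rs^d\le\ell+g'-1-8\Lambda.
\end{equation}

Call an $F$-point of $\cE'$ \emph{bad} if its place has degree $\ell$,
is not a pole of $t$, and is a zero of some nonzero element of $W$. We
claim that there are at most $2^{-3\Lambda}q^\ell$ bad points.

\smallskip\noindent\emph{Case 1: $\ell<8g'$.}
Away from the poles of $t$, a nonzero element of $W$ vanishes at no
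more than $\deg D'\le9g'\le9\cdot2^{2\Lambda}$ points. Since
$|W|\le q^{\ell-8\Lambda}$, the claim follows.

\smallskip\noindent\emph{Case 2: $\ell\ge8g'$.}
The place of a bad point is linearly equivalent to $D'-R$ for an
effective divisor $R$ of degree $\deg D'-\ell$. Let $h$ be the class
number of $\cE'$. By \eqref{eq:degD} and Lemma~\ref{lem:ff}(a), there
are at most $3hq^{-4\Lambda}$ such divisors $R$. By
Lemma~\ref{lem:ff}(b), each accounts for at most $3q^\ell/h$ points.
The total is at most $9q^{\ell-4\Lambda}$, and the claim follows.

\smallskip
There are at most $2^\Lambda$ pairs $(i,J)$, and at most $2^\Lambda$
points of $\cE_{[n]}$ lie above each bad point. By
\eqref{eq:admissible}, some admissible point $P$ lies above no bad
point for any pair. Set $\alpha_j=x_j(P)$ and
$A=\{\alpha_1,\ldots,\alpha_n\}$.

It remains to repair $\alpha_i$ from the helpers indexed by $J$.
Evaluation at $P$ is injective on $W$. Let $\overline U\subseteq F$ be
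the image of $U$, and put $\cP_0=\overline U[X]_{<s}$. Then
\[
 \dim\cP_0=\dim\cP_0(\alpha_i)=s\dim U.
\]
For $j\in J$, the space $\cP_0(\alpha_j)$ lies in the image of
$\cL(D+(s-1)(x_j)_\infty)\subseteq\cE_J$. Hence
\[
 \dim\cP_0(\alpha_j)\le\dim U+(s-1)rs^{d-1}\le\ell/s+rs^d.
\]
Take a polynomial $G$ of degree $s-1$ that vanishes at $s-1$ helpers
and has $G(\alpha_i)=1$. Let $U_1$ be a complement of
$\cP_0(\alpha_i)$ in $F$. By \eqref{eq:dimU}, $\dim U_1<M+\Lambda$.
The space $\cP_0+U_1G$ is a repair space for $\alpha_i$, and $G$ is
nonzero at only $k$ helpers. Proposition~\ref{prop:dual} bounds the
excess by
\[
 drs^d+k(M+\Lambda)\le d(r+9)\Lambda\le10rds^{d+1}.\qedhere
\]
\end{proof}

\section{Almost Invariant Repair Spaces}\label{sec:almost}

At the cut-set bound, a helper's evaluation space is invariant under
the cross ratios of the helpers, and the failed point has degree at
least $s$ over their field \cite[Lemma~10]{Li}. This section proves
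approximate versions of both statements. It then shows that small
defect passes from a set of generators to all polynomials of moderate
degree in them.

In the first two subsections, fix an instance $(c,H)$ with excess
$\gamma=\gamma_A(c;H)$ and a repair space $\cP$ attaining the minimum
in Proposition~\ref{prop:dual}. For $x\in H$ and $J\subseteq H$, put
\[
 e_x=\dim\cP(x)-\ell/s,\qquad e(J)=\sum_{x\in J}e_x.
\]
Thus $e(H)=\gamma$. Some of the $e_x$ may be negative.

\subsection{Cross Ratios of Helpers}

\begin{lemma}\label{lem:balance}
We have $\sum_{x\in H}|e_x|\le s\gamma$.
\end{lemma}

\begin{proof}
Let $Y$ consist of $s$ helpers with the smallest values $e_x$, and let
$e^*$ be the largest of these values. Evaluation on $Y$ is injective on
$\cP$, so $e(Y)\ge0$ and $e^*\ge0$. Since $|H\setminus Y|\ge2$, we get
$2e^*\le e(H\setminus Y)\le\gamma$. All negative terms lie in $Y$, and
$e(Y)\ge0$ bounds the sum of their absolute values by $(s-1)e^*$. Hence
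$\sum_x|e_x|\le\gamma+2(s-1)e^*\le s\gamma$.
\end{proof}

For $J\subseteq H$ with $|J|=s-1$, let $g_J(X)=\prod_{z\in J}(X-z)$.
The members of $\cP$ that vanish on $J$ form a space $N_Jg_J$, where
$N_J\subseteq F$ and
\[
 \dim N_J\ge\ell-\sum_{z\in J}\dim\cP(z)=\ell/s-e(J).
\]
Every $x\in H\setminus J$ satisfies $N_J\subseteq g_J(x)^{-1}\cP(x)$.
It follows that
\begin{equation}\label{eq:transport}
 \delta\Bigl(\frac{g_J(y)}{g_J(x)}\cP(x),\ \cP(y)\Bigr)
 \le\dim\cP(x)-\dim N_J\le e_x+e(J)\qquad(x,y\in H\setminus J).
\end{equation}

\begin{lemma}\label{lem:cross}
For distinct $u,v,w,x\in H$ and $U=\cP(w)$,
\[
 \partial_U(\phi_{u,v,w}(x))\le
 \min\Bigl\{2s\gamma,\ |e_u|+|e_v|+|e_w|+|e_x|
 +\frac{4s^2\gamma}{d+1}\Bigr\}.
\]
\end{lemma}

\begin{proof}
Among the other $d-4\ge s-2$ helpers, let $J_0$ consist of $s-2$ with
the smallest $|e_z|$. Put $J=J_0\cup\{u\}$ and $J'=J_0\cup\{v\}$. Then
\[
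 \phi_{u,v,w}(x)=\frac{g_J(x)}{g_J(w)}\cdot\frac{g_{J'}(w)}{g_{J'}(x)}.
\]
Apply \eqref{eq:transport} from $w$ to $x$ with $J$, and from $x$ to
$w$ with $J'$. This gives
\[
 \partial_U(\phi_{u,v,w}(x))\le e_u+e_v+e_w+e_x+2e(J_0).
\]
The first bound follows from Lemma~\ref{lem:balance}. For the second,
$J_0$ is empty if $s=2$, and for $s\ge3$,
\[
 e(J_0)\le\frac{s-2}{d-4}\,s\gamma\le\frac{s+3}{d+1}\,s\gamma
 \le\frac{2s^2\gamma}{d+1}.\qedhere
\]
\end{proof}

\subsection{The Failed Coordinate}

Fix distinct $u,v,w\in H$, and put $\phi=\phi_{u,v,w}$ and $U=\cP(w)$.
For $G=\sum_ac_aZ^a\in F[Z]_{<s}$, define
\[
 G^\phi(X)=\sum_{a=0}^{s-1}c_a\Bigl(\frac{X-u}{w-u}\Bigr)^a
 \Bigl(\frac{X-v}{w-v}\Bigr)^{s-1-a}.
\]
With $\theta_y=((y-v)/(w-v))^{s-1}$, we have
\begin{equation}\label{eq:Gphi}
 G^\phi(y)=\theta_yG(\phi(y))\quad(y\ne v),\qquad
 G^\phi(v)=\Bigl(\frac{v-u}{w-u}\Bigr)^{s-1}c_{s-1}.
\end{equation}
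The map $G\mapsto G^\phi$ is an $F$-linear bijection onto $F[X]_{<s}$.

\begin{lemma}\label{lem:target}
Let $Y\subseteq H\setminus\{v\}$ with $|Y|=s$. If all members of a
subspace $\cG\subseteq F[Z]_{<s}$ vanish at $\phi(c)$, then
\[
 \dim\cG\le2s^3\gamma+\sum_{y\in Y}\delta\bigl(\cG(\phi(y)),U\bigr).
\]
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:theta}
 \delta(\theta_yU,\cP(y))\le(2s^2-s)\gamma\qquad(y\in H\setminus\{v\}).
\end{equation}
For $y=w$ the left side is zero. Otherwise choose an $(s-1)$-subset
$J$ of $H\setminus\{v,w,y\}$. Then
\[
 \frac{g_J(y)}{g_J(w)}=\theta_y\prod_{z\in J}\phi_{z,v,w}(y).
\]
By Lemma~\ref{lem:cross} and \eqref{eq:subadd}, the product over $J$
and its inverse have defect at most $2s(s-1)\gamma$. By
Lemma~\ref{lem:balance}, the right side of \eqref{eq:transport} with
$x=w$ is at most $s\gamma$. Adding these bounds gives \eqref{eq:theta}.

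Let $\cG_0$ consist of those $G\in\cG$ with $G^\phi(y)\in\cP(y)$ for
all $y\in Y$. By \eqref{eq:Gphi} and \eqref{eq:theta},
\[
 \dim(\cG/\cG_0)\le\sum_{y\in Y}\delta\bigl(\theta_y\cG(\phi(y)),\cP(y)\bigr)
 \le(2s^3-s^2)\gamma+\sum_{y\in Y}\delta\bigl(\cG(\phi(y)),U\bigr).
\]
By interpolation, the space
$\{g\in F[X]_{<s}:g(y)\in\cP(y)\text{ for all }y\in Y\}$ has dimension
$\ell+e(Y)$. It contains both $\cP$ and $\{G^\phi:G\in\cG_0\}$. These
two subspaces meet only in zero, because no nonzero member of $\cP$
vanishes at $c$. Hence $\dim\cG_0\le e(Y)\le s\gamma$, and the lemma
follows.
\end{proof}

\begin{corollary}\label{cor:norelation}
Suppose that a nonzero $G\in F[Z]_{<s}$ vanishes at $\phi(c)$, and that
each coefficient $c_a$ of $G$ has $\partial_U(c_a)\le\eta$. Then
$\ell\le s^3\eta+4s^4\gamma$.
\end{corollary}

\begin{proof}
For $y\in H\setminus\{v\}$, Lemma~\ref{lem:cross} gives
$\partial_U(\phi(y))\le2s\gamma$; this is trivial for $y=u,w$. Horner's
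rule and \eqref{eq:subadd} yield
$\partial_U(G(\phi(y)))\le s\eta+2s(s-1)\gamma$. Now apply
Lemma~\ref{lem:target} to $\cG=UG$:
\[
 \ell/s-s\gamma\le\dim U\le2s^3\gamma+s^2\eta+2s^2(s-1)\gamma.
\]
Multiplying by $s$ and rearranging proves the claim.
\end{proof}

\subsection{From Generators to Polynomials}

A polynomial in the cross ratios may have exponentially many terms, so
\eqref{eq:subadd} bounds its defect poorly. The next lemma gives a
bound that is linear in the degree and independent of the number of
terms. It applies Petridis's argument~\cite{Pet}, in the linear setting
of~\cite{Lec}, to each step of a filtration.

\begin{lemma}\label{lem:plunnecke}
Let $U,V\subseteq F$ be subspaces with $1\in V$, and let $\tau\ge1$ be
an integer. There is a subspace $U'\subseteq U$ with
\begin{equation}\label{eq:plunnecke}
 \dim(U/U')+\dim(V^\tau U'/U')\le2\tau\,\delta(VU,U).
\end{equation}
In particular, $\partial_U(\lambda)\le2\tau\,\delta(VU,U)$ for every
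$\lambda\in V^\tau$.
\end{lemma}

\begin{proof}
Put $U_0=0$. As long as $U_{i-1}\ne U$, choose $U_i$ with
$U_{i-1}\subsetneq U_i\subseteq U$ to minimize
\[
 \kappa_i=\frac{\dim(VU_i/VU_{i-1})}{n_i},\qquad n_i=\dim(U_i/U_{i-1}).
\]
We have $\kappa_1\ge1$ because $1\in V$. The space $U_{i+1}$ was a
candidate at step $i$, and its ratio there is a weighted average of
$\kappa_i$ and $\kappa_{i+1}$. Hence $\kappa_i\le\kappa_{i+1}$. Also
\begin{equation}\label{eq:slopes}
 \sum_i(\kappa_i-1)n_i=\dim VU-\dim U=\delta(VU,U).
\end{equation}
For $U_{i-1}\subseteq N\subseteq U_i$, minimality gives
$\dim(VN/VU_{i-1})\ge\kappa_i\dim(N/U_{i-1})$, or equivalently
\begin{equation}\label{eq:semistable}
 \dim(VU_i/VN)\le\kappa_i\dim(U_i/N).
\end{equation}

Fix $i$ and a subspace $W$ with basis $w_1,w_2,\ldots$. Define
\[
 M_j=WU_{i-1}+w_1U_i+\cdots+w_jU_i,\qquad
 N_j=\{z\in U_i:w_jz\in M_{j-1}\}\supseteq U_{i-1}.
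\]
Multiplication by $w_j$ induces an isomorphism $U_i/N_j\to M_j/M_{j-1}$
and a surjection $VU_i/VN_j\to VM_j/VM_{j-1}$. By
\eqref{eq:semistable},
$\dim(VM_j/VM_{j-1})\le\kappa_i\dim(M_j/M_{j-1})$. Summing over $j$
gives
\[
 \dim(VWU_i/VWU_{i-1})\le\kappa_i\dim(WU_i/WU_{i-1}).
\]
Taking $W=K,V,\ldots,V^{\tau-1}$ in turn, we obtain
$\dim(V^\tau U_i/V^\tau U_{i-1})\le\kappa_i^\tau n_i$.

Let $i_0$ be the last index with $\kappa_{i_0}\le1+1/\tau$, or $i_0=0$
if there is none, and put $U'=U_{i_0}$. Since $\exp(x)\le1+2x$ on
$[0,1]$,
\[
 \dim(V^\tau U'/U')\le\sum_{i\le i_0}(\kappa_i^\tau-1)n_i
 \le2\tau\sum_{i\le i_0}(\kappa_i-1)n_i.
\]
Moreover,
$\dim(U/U')=\sum_{i>i_0}n_i\le\tau\sum_{i>i_0}(\kappa_i-1)n_i$.
Together with \eqref{eq:slopes}, these bounds prove
\eqref{eq:plunnecke}. Finally, for $\lambda\in V^\tau$,
\[
 \partial_U(\lambda)\le\delta(\lambda U,\lambda U')+\delta(\lambda U',U)
 \le\dim(U/U')+\dim(V^\tau U'/U').\qedhere
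\]
\end{proof}

\section{The Gap above the Cut-Set Bound}\label{sec:gap}

We now prove the main theorem in a local form, in which only $m$
coordinates are assumed to have small relative excess. One of them is
fixed, and the repair spaces of the others produce a large space of
monomials in the cross ratios. The fixed coordinate has an evaluation
space that is almost invariant under this large space. Kneser's theorem
then supplies a large subfield, which allows us to round the scheme to
an exact one.

\begin{theorem}\label{thm:gap}
Let $B\subseteq A$ with $|B|=d+1$, and write
$\gamma_z=\gamma_A(z;B\setminus\{z\})$ for $z\in B$. Suppose that
$I\subseteq B$ has $m\ge18$ elements and that
\begin{equation}\label{eq:near}
 \gamma_z\le\frac{\ell}{40m^2s^5}\qquad(z\in I).
\end{equation}
Then each $c\in I$ satisfies $\gamma_c=0$ or
$\gamma_c\ge2^{-11}ms^{m-10}$.
\end{theorem}

\subsection{A Large Space of Monomials}

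Fix $c\in I$, and put $H=B\setminus\{c\}$ and $\gamma=\gamma_c$. Let
$\cP$ and $e_x$ be as in Section~\ref{sec:almost} for this instance.
List the $m-1$ points of $I\setminus\{c\}$ in order of nondecreasing
$|e_x|$. By Lemma~\ref{lem:balance}, the $j$th point has
$|e_x|\le s\gamma/(m-j)$. Let $u,v,w$ be the first three points, and
let $I_0$ consist of the next $\lceil m/2\rceil+1$. Since
$\lceil m/2\rceil+4\le3m/4$ for $m\ge18$,
\begin{equation}\label{eq:light}
 |e_x|\le4s\gamma/m\qquad(x\in\{u,v,w\}\cup I_0).
\end{equation}
Put
\[
 I_1=I\setminus\{c,u,v,w\},\qquad\phi=\phi_{u,v,w},\qquad
 \xi_z=\phi(z)\quad(z\in I_1),\qquad\tau=3sm.
\]
For a pair $T=\{x,y\}\subseteq I_0$ and a set
$S\subseteq I_1\setminus T$, define
\begin{align*}
 V(T,S)&=\Span\bigl(\{1,\xi_x,\xi_y,\xi_x^m,\xi_y^m\}
 \cup\{\xi_z:z\in S\}\bigr),\\
 W(T,S)&=\Span\Bigl\{\xi_x^a\xi_y^b\prod_{z\in S}\xi_z^{a_z}:
 0\le a,b<m^2,\ 0\le a_z<s\Bigr\}.
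\end{align*}
Expand $a$ and $b$ in base $m$. Each displayed monomial then becomes a
product of at most $4m+(s-1)m\le\tau$ elements of $V(T,S)$. Thus
\begin{equation}\label{eq:WinV}
 W(T,S)\subseteq V(T,S)^\tau.
\end{equation}
The two long exponent ranges are responsible for the factor $m$ in the
theorem.

\begin{lemma}\label{lem:monomials}
Some pair $T\subseteq I_0$ satisfies
$\dim W(T,I_1\setminus T)\ge m^2s^{m-6}/8$.
\end{lemma}

\begin{proof}
We first prove that
\begin{equation}\label{eq:growth}
 \dim W(T,S\cup\{z\})=s\dim W(T,S)\qquad(z\in I_1\setminus(T\cup S)).
\end{equation}
Take a minimizing repair space $\cP_z$ for $(z,B\setminus\{z\})$, and
let $U_z=\cP_z(w)$. The points $u,v,w$ and those of $T\cup S$ are
helpers in this instance. Lemma~\ref{lem:cross} and \eqref{eq:subadd}
give
\[
 \delta(V(T,S)U_z,U_z)\le(|S|+2+2m)\cdot2s\gamma_z\le6ms\gamma_z.
\]
By Lemma~\ref{lem:plunnecke} and \eqref{eq:WinV}, every
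$\lambda\in W(T,S)$ has $\partial_{U_z}(\lambda)\le36m^2s^2\gamma_z$.
Suppose that the sum $W(T,S\cup\{z\})=\sum_{a=0}^{s-1}\xi_z^aW(T,S)$ is
not direct. Then $\xi_z$ is a root of a nonzero polynomial of degree
below $s$ with coefficients in $W(T,S)$.
Corollary~\ref{cor:norelation} and \eqref{eq:near} give
\[
 \ell\le36m^2s^5\gamma_z+4s^4\gamma_z\le37m^2s^5\gamma_z<\ell.
\]
This contradiction proves \eqref{eq:growth}.

The number $R$ of pairs in $I_0$ satisfies $m^2/8\le R\le m^2$. Suppose
that $\dim W(T,\varnothing)<R$ for every pair $T$. Then each $\xi_x$
with $x\in I_0$ has degree below $m^2$ over $K$, so
$W(\{x,y\},\varnothing)$ is the field $K(\xi_x,\xi_y)$. There are $R$
pairs and at most $R-1$ possible degrees. A subfield of $F$ is
determined by its degree, so two different pairs $T,T'$ give the same
field. For $z\in T'\setminus T$ this means
$W(T,\{z\})=W(T,\varnothing)$, contrary to \eqref{eq:growth}.

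Hence some pair $T$ has $\dim W(T,\varnothing)\ge m^2/8$. Adjoining the
$m-6$ points of $I_1\setminus T$ one at a time and using
\eqref{eq:growth} proves the lemma.
\end{proof}

\subsection{Rounding to an Exact Scheme}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Keep the notation above and assume $\gamma<2^{-11}ms^{m-10}$. We must
show that $\gamma=0$. Take $T$ from Lemma~\ref{lem:monomials}, and put
\[
 V=V(T,I_1\setminus T),\qquad U=\cP(w),\qquad\eta=210ms^3\gamma.
\]
Our assumption, Lemma~\ref{lem:monomials} and \eqref{eq:WinV} give
\begin{equation}\label{eq:large}
 s\eta+2s^3\gamma\le211ms^4\gamma<m^2s^{m-6}/8\le\dim V^\tau.
\end{equation}

\smallskip\noindent\emph{Step 1: a nearby product space.}
By Lemma~\ref{lem:cross}, \eqref{eq:light} and $m\le d+1$,
\[
 \partial_U(\xi_z)\le|e_z|+\frac{(12s+4s^2)\gamma}{m}
 \le|e_z|+\frac{10s^2\gamma}{m}\qquad(z\in I_1).
\]
The sum of these bounds over $I_1$ is at most $11s^2\gamma$. For
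$z\in T$, \eqref{eq:light} also gives
$\partial_U(\xi_z^m)\le m\,\partial_U(\xi_z)\le12s^2\gamma$. Hence
$\delta(VU,U)\le35s^2\gamma$. Take $U'$ from
Lemma~\ref{lem:plunnecke}, and put $\widetilde U=V^\tau U'$. Both $U$
and $\widetilde U$ contain $U'$, so
\begin{equation}\label{eq:close}
 \delta(U,\widetilde U)+\delta(\widetilde U,U)
 \le\dim(U/U')+\dim(\widetilde U/U')\le\eta.
\end{equation}
By \eqref{eq:near},
$\dim U'\ge\ell/s-s\gamma-\eta\ge\ell/s-211ms^3\gamma>0$.

\smallskip\noindent\emph{Step 2: a large stabilizer.}
Let $E$ be the stabilizer of $\widetilde U$. Then
$(EV^\tau)U'=\widetilde U$, and Theorem~\ref{thm:kneser} gives
\[
 \dim EV^\tau-\dim E\le\dim\widetilde U-\dim U'\le\eta.
\]
The $E$-space $EV^\tau$ contains $E$. If it were larger than $E$, its
dimension would be at least $2\dim E$. We would then have
$\dim V^\tau\le\dim EV^\tau\le2\eta$, contradicting \eqref{eq:large}.
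Thus $V^\tau\subseteq E$ and
\begin{equation}\label{eq:bigE}
 [E:K]>s\eta+2s^3\gamma.
\end{equation}

\smallskip\noindent\emph{Step 3: three errors vanish.}
The $K$-dimension of an $E$-space is a multiple of $[E:K]$. We use this
three times, each time together with \eqref{eq:bigE}.

First, let $y\in H\setminus\{v\}$. The triangle inequality,
Lemma~\ref{lem:cross} and \eqref{eq:close} give
\[
 \partial_{\widetilde U}(\phi(y))\le\delta(\widetilde U,U)
 +\partial_U(\phi(y))+\delta(U,\widetilde U)\le\eta+2s\gamma.
\]
The left side is the dimension of the $E$-space
$(\widetilde U+\phi(y)\widetilde U)/\widetilde U$, so it is zero. Hence
\begin{equation}\label{eq:invariant}
 \phi(y)\widetilde U\subseteq\widetilde U\qquad(y\in H\setminus\{v\}).
\end{equation}

Second, $s\dim\widetilde U-\ell$ is a multiple of $[E:K]$ whose
absolute value is at most $s\eta+s|e_w|\le s\eta+s^2\gamma$. Therefore
$\dim\widetilde U=\ell/s$.

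Third, consider the $E$-space
$\cG=\{G\in\widetilde U[Z]_{<s}:G(\phi(c))=0\}$. By
\eqref{eq:invariant}, $\cG(\phi(y))\subseteq\widetilde U$ for all
$y\in H\setminus\{v\}$. Lemma~\ref{lem:target} and \eqref{eq:close}
give $\dim\cG\le2s^3\gamma+s\eta$, so $\cG=0$.

\smallskip\noindent\emph{Step 4: the exact scheme.}
Let $\widetilde\cP=\{G^\phi:G\in\widetilde U[Z]_{<s}\}$. This space has
dimension $\ell$. Evaluation at $c$ is injective on it, since $\cG=0$.
Thus it is a repair space for $c$. By \eqref{eq:Gphi} and
\eqref{eq:invariant}, $\widetilde\cP(y)$ is a scalar multiple of
$\widetilde U$ for every $y\in H$, including $y=v$.
Proposition~\ref{prop:dual} gives $\beta_A(c;H)\le d\ell/s$, that is,
$\gamma=0$.
\end{proof}

\begin{corollary}\label{cor:gap}
If $d\ge17$, every evaluation set $A$ satisfies $\Gamma(A)=0$ or
$\Gamma(A)\ge\Gamma_0$, with $\Gamma_0$ as in \eqref{eq:G0}.
\end{corollary}

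\begin{proof}
Suppose $\Gamma(A)<\Gamma_0$. For each instance $(c,H)$, apply
Theorem~\ref{thm:gap} with $I=B=H\cup\{c\}$ and $m=d+1$. It gives
$\gamma_A(c;H)=0$.
\end{proof}

\section{Least Excess, Extension Degrees, and Coordinate Counts}
\label{sec:consequences}

This section draws three consequences. The first concerns extension
degrees with too few prime divisors to allow equality. It covers all
prime degrees and all powers of two.

\begin{corollary}\label{cor:least}
Suppose $d\ge17$, $n\le\min\{s^d,q^\ell\}$ and $\omega(\ell)\le d$. Then
\[
 \Gamma_0\le\min_A\Gamma(A)\le\min\{10rds^{d+1},\ k\ell\}.
\]
If also $q\ge n$ and $\ell\ge(d+1)^3s^{d-4}$, then
\[
 2^{-11}ds^{d-9}\le\min_A\Gamma(A)\le10ds^{d+1}.
\]
\end{corollary}

\begin{proof}
Proposition~\ref{prop:count} shows that $\Gamma(A)>0$ for every $A$, so
Corollary~\ref{cor:gap} gives the lower bound. The upper bounds come
from Theorem~\ref{thm:construction} and from downloading $k$ whole
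symbols. Under the additional assumptions, $r=1$ and the first term of
\eqref{eq:G0} is the smaller one.
\end{proof}

Thus both terms of \eqref{eq:G0} are needed, each up to a factor
polynomial in $d$.

\begin{corollary}\label{cor:tradeoff}
If $d\ge17$, $n\le s^d$ and $0<\varepsilon\le1/(40(d+1)^3s^4)$, then
\eqref{eq:tradeoff} holds for every $q$.
\end{corollary}

\begin{proof}
Suppose $\Gamma(A)\le\varepsilon d\ell/s$. This quantity is less than
the second term of \eqref{eq:G0}. By Corollary~\ref{cor:gap}, either
$\Gamma(A)=0$ or $\varepsilon d\ell/s\ge2^{-11}(d+1)s^{d-9}$. In the
first case $\ell\ge L_q(n,k,d)$, and in the second
$\ell\ge2^{-11}s^{d-8}/\varepsilon$.

For the upper bound, a code of excess zero qualifies for every
$\varepsilon$. At $\ell=\lceil10rs^{d+2}/\varepsilon\rceil$ we have
$q^\ell\ge n$, and Theorem~\ref{thm:construction} gives a code with
$\Gamma(A)\le\varepsilon d\ell/s$.
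\end{proof}

For example, let $d=n-1\ge17$ and $q\ge n$. Then
$L_q(n,k,d)=sQ_s(n)$ by \cite[Thm.~12]{Li}, so in the stated range of
$\varepsilon$,
\[
 L_q(n,k,n-1;\varepsilon)=s^{O(1)}\min\{s^n/\varepsilon,\ Q_s(n)\}.
\]
The coprime-product cost therefore arises only when $\varepsilon$ is at
most about $s^n/Q_s(n)$.

\begin{corollary}\label{cor:count}
Let $d=n-1$ and $1\le\Delta\le\ell/(40n^2s^5)$. For every $A$, at most
$\max\{\omega(\ell),17+\log_s\Delta\}$ points $c\in A$ satisfy
$\gamma_A(c;A\setminus\{c\})\le\Delta$.
\end{corollary}

\begin{proof}
Let $I$ be the set of these points. We may assume $m=|I|\ge18$. If they
all have excess zero, then $m\le\omega(\ell)$ by
Proposition~\ref{prop:count}. Otherwise Theorem~\ref{thm:gap} gives
$s^{m-10}\le2^{11}\Delta/m\le s^7\Delta$.
\end{proof}

\section{Nonlinear Repair Near the Cut-Set Bound}\label{sec:nonlinear}

In this section $q=p$ is prime and the helper maps are arbitrary. Li
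proved that at cut-set equality their fibers are cosets of subspaces
\cite[Thm.~27]{Li}, starting from a fiber count of Con and
Tamo~\cite{CT}. We use the same count to show that, for small excess,
each helper map is close in entropy to a linear map.

Entropies $\Ent$ and logarithms are taken to base $p$. For nonempty
$D,D'\subseteq F$, let $Z,Z'$ be independent and uniform on $D,D'$. The
entropic Ruzsa distance
\[
 \rho(D,D')=\Ent(Z-Z')-\tfrac12\log|D|-\tfrac12\log|D'|
\]
is nonnegative, symmetric, and satisfies the triangle inequality. We
need the following case of \cite[Thm.~1.3]{GGMT}.

\begin{theorem}[Gowers--Green--Manners--Tao]\label{thm:pfr}
There is an absolute constant $C_0$ such that, for all nonempty
$D,D'\subseteq F$, some $\F_p$-subspace $N\subseteq F$ satisfies
$\rho(D',N)\le C_0p^3\rho(D,D')$.
\end{theorem}

\begin{theorem}\label{thm:linearize}
There is an absolute constant $C$ with the following property. If $q=p$
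is prime and some deterministic exact repair scheme for $(c,H)$ has
bandwidth $d\ell/s+\gamma$, then $\gamma_A(c;H)\le Cp^3ks\gamma$.
\end{theorem}

\begin{proof}
Let $\mu_x$ be the helper maps. Put $b=\ell/s$, and define $e_x$ now by
$\log|\mu_x(F)|=b+e_x$, so that $e(H)=\gamma$. For each $x\in H$,
choose $y\in H\setminus\{x\}$ and an $(s-1)$-subset $J$ of
$H\setminus\{x,y\}$ to minimize
\[
 \sigma_x=e(J)+\tfrac12(e_x+e_y).
\]
The average over all choices is
$e_x/2+(s-\frac12)(\gamma-e_x)/(d-1)$. Summing over $x$ gives
\begin{equation}\label{eq:sigma}
 \sum_{x\in H}\sigma_x\le s\gamma.
\end{equation}

Let $f$ be uniform on $F[X]_{<k}$, and let $M_x=\mu_x(f(x))$. Fix $x$,
together with its $y$ and $J$. The $k$ values $f(z)$ with
$z\in H\setminus J$ can be prescribed freely, and
$f(c)=\sum_{z\in H\setminus J}\lambda_zf(z)$ with all $\lambda_z\ne0$.
Once the messages from $H\setminus J$ are fixed, those from $J$
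determine $f(c)$. Hence any fibers $D$ of $\mu_x$ and $D_y$ of $\mu_y$
satisfy
\[
 \log|\lambda_xD+\lambda_yD_y|\le\sum_{z\in J}(b+e_z)=\ell-b+e(J).
\]
Take a largest fiber $D_y$ and put $D'=-(\lambda_y/\lambda_x)D_y$, so
that $\log|D'|\ge\ell-b-e_y$. Let $D$ be the random fiber containing
$f(x)$. Then $\mathbb E\log|D|=\ell-\Ent(M_x)\ge\ell-b-e_x$. Since
entropy is at most the logarithm of the support size, we obtain
\[
 \mathbb E\,\rho(D,D')\le\ell-b+e(J)
 -\tfrac12(\ell-b-e_x)-\tfrac12(\ell-b-e_y)=\sigma_x.
\]
Some fiber therefore has $\rho(D,D')\le\sigma_x$.
Theorem~\ref{thm:pfr} gives a subspace $N_x$ with
$\rho(D',N_x)\le C_0p^3\sigma_x$. By the triangle inequality,
$\mathbb E\,\rho(D,N_x)\le(C_0p^3+1)\sigma_x$.

Let $\pi_x=f(x)+N_x\in F/N_x$. For a fixed fiber $D$,
\[
 \rho(D,N_x)=\Ent(\pi_x\mid f(x)\in D)+\tfrac12\log|N_x|-\tfrac12\log|D|.
\]
Average over $D$ and use $\log|N_x|=\ell-\Ent(\pi_x)$. The result is
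\[
 \mathbb E\,\rho(D,N_x)
 =\Ent(\pi_x\mid M_x)+\tfrac12\bigl(\Ent(M_x)-\Ent(\pi_x)\bigr)
 =\tfrac12\bigl(\Ent(\pi_x\mid M_x)+\Ent(M_x\mid\pi_x)\bigr).
\]
By \eqref{eq:sigma},
\begin{equation}\label{eq:rokhlin}
 \sum_{x\in H}\bigl(\Ent(\pi_x\mid M_x)+\Ent(M_x\mid\pi_x)\bigr)
 \le2(C_0p^3+1)s\gamma.
\end{equation}

The linear scheme first downloads every $\pi_x$, at a cost of
\[
 \sum_{x\in H}\Ent(\pi_x)\le db+\gamma+\sum_{x\in H}\Ent(\pi_x\mid M_x).
\]
These messages determine $f(c)$ modulo the subspace
\[
 N_c=\{g(c):g\in F[X]_{<k},\ g(x)\in N_x\text{ for all }x\in H\}.
\]
Since the original messages determine $f(c)$,
\[
 \dim N_c=\Ent\bigl(f(c)\mid(\pi_x)_{x\in H}\bigr)
 \le\sum_{x\in H}\Ent(M_x\mid\pi_x).
\]
Choose $\dim N_c$ linear forms on $F$ that are jointly injective on
$N_c$. By interpolation, the value of each form at $f(c)$ is a sum of
$k$ linear forms in individual helper symbols. Downloading these
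completes the repair. By \eqref{eq:rokhlin}, the excess is at most
$\gamma+2(C_0p^3+1)ks\gamma$.
\end{proof}

\begin{corollary}\label{cor:nonlinear}
Let $q=p$ be prime, and let $\Gamma^{\rm NL}(A)$ be the excess of the
code when all deterministic schemes are allowed. Then
\[
 \Gamma^{\rm NL}(A)\le\Gamma(A)\le Cp^3ks\,\Gamma^{\rm NL}(A).
\]
If $d\ge17$ and $\Gamma^{\rm NL}(A)<\Gamma_0/(Cp^3ks)$, then every
instance has an $\F_p$-linear scheme attaining the cut-set bound.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:linearize} to each instance, and then apply
Corollary~\ref{cor:gap}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For $d\ge17$, the arithmetic conditions for repair at the cut-set bound
remain necessary throughout the interval $\Gamma(A)<\Gamma_0$. When
$n\le\min\{q,s^d\}$, excess $10ds^{d+1}$ is possible with no condition
on $\ell$. For large $\ell$, these two thresholds differ by a factor
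that depends only on $s$.

That factor is of order $s^{10}$. It would be interesting to find the
least excess exactly, for instance for $s=2$ and large prime $\ell$.
We also do not know whether the factor $r_q(n)$ is needed over small
base fields, or whether the loss in Theorem~\ref{thm:linearize} can be
made independent of $p$ and $k$. Finally,
Corollary~\ref{cor:tradeoff} requires $\varepsilon$ to be polynomially
small in $d$. It says nothing about the regime of fixed $\varepsilon$
studied in~\cite{GJ}.

\end{document}
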